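# The Price of Mutual Exclusion: Asymptotically Tight Bounds on Approximating LPADs without New Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system ALLPAD approximates a distribution over interpretations by a ground Logic Program with Annotated Disjunctions (LPAD) in which clauses sharing a head atom have mutually exclusive bodies. I determine the worst-case error of such programs when no new atoms are allowed. Fix $0<\alpha<1$. With $2^{\alpha n}$ exclusive clauses, every distribution on $n$ atoms can be approximated within Kullback–Leibler divergence $(1-\alpha)n+O(\log n)$. For every $\varepsilon>0$, some acyclic LPAD of polynomial size forces divergence $(1-\alpha-\varepsilon)n$. On this target, $2^{\alpha n}$ exclusive clauses, cyclic or not, gain at most $1/n$ bit of expected log-likelihood over $n$ fair coins. Among acyclic targets with one head atom per clause, hardness begins at two body literals. With one literal, polynomially many exclusive clauses reach any fixed positive divergence per atom. With two, an explicit target needs $2^{\Omega(\sqrt n)}$ clauses for a small constant divergence per atom or a small constant total variation distance.

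## 1 Introduction

Logic Programs with Annotated Disjunctions (LPADs) [16] define distributions over interpretations through clauses that choose their heads at random. Riguzzi's system LLPAD [12] learns a ground LPAD that matches a given distribution exactly. An exact solution may be missing from the language bias or too costly to find, so its successor ALLPAD [13] settles for an approximation.

Both systems look for programs in which clauses sharing a head atom have mutually exclusive bodies. I call such programs *exclusive*. The restriction is what allows annotations to be computed as conditional probabilities, and probabilities of interpretations as products [13, Theorems 4 and 5]. An example in [13] shows that the product formula fails without it. That leaves open how much accuracy the restriction costs, and therefore how far ALLPAD could be improved by a richer bias or a better optimizer.

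I show that, in the worst case, small acyclic LPADs are asymptotically as hard for exclusive programs as arbitrary distributions. Memorizing the most probable interpretations and guessing uniformly elsewhere gives divergence $(1-\alpha)n+O(\log n)$ with $2^{\alpha n}$ clauses. The coefficient $1-\alpha$ cannot be lowered, even for targets of polynomial size. The lower bound covers every sound exclusive program over the atoms of the target, with any heads, annotations, negation and recursion.

The usual example of the cost of exclusion, a noisy-OR with many causes, cannot prove this. I show that noisy-OR networks have exclusive approximations of polynomial size for every fixed error per atom. This fails as soon as a cause may be a conjunction of two literals.

Section 2 fixes the notation and Section 3 describes the structure of exclusive programs. Section 4 states the two matching bounds and proves the upper one. Section 5 proves the lower one. Section 6 treats targets with short bodies. Section 7 compares the results with earlier work and Section 8 concludes.

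## 2 Preliminaries

### 2.1 LPADs and Their Semantics

Fix a set of $n$ ground atoms. An *interpretation* is a subset of it. An LPAD is a finite set of clauses

$$(h_1:p_1)\vee\dots\vee(h_k:p_k)\leftarrow B,$$

where the $h_i$ are distinct atoms, $B$ is a conjunction of literals, and the $p_i$ are positive with sum at most 1. Sums below 1 are a now common extension of the syntax of [13]. The number of clauses of $P$ is written $|P|$.

A random *selection* $\sigma$ treats the clauses independently. In each clause it picks $h_i$ with probability $p_i$, and it deletes the clause with the remaining probability. The result is a normal program. The LPAD is *sound* if every such program has a two-valued well-founded model [15]. All LPADs below are assumed sound. If the model is $I$, then $\sigma$ *yields* $I$, and $\pi_P(I)$ is the probability of this event.

The lower bounds use only two facts about a selection $\sigma$ that yields $I$.

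- **(S1)** If the body of a clause is true in $I$ and $\sigma$ picks $a$ in that clause, then $a\in I$.
- **(S2)** If $a\in I$, then $\sigma$ picks $a$ in some clause whose body is true in $I$ and does not contain the literal $a$.

For (S2), take a rule that derives $a$ at the first stage at which $a$ becomes true.

A program is *acyclic* if its atoms can be ordered so that, in each clause, the atoms of the body precede those of the head. A *noisy-OR program* is an acyclic program with one head atom per clause. In such a program, given the preceding atoms, $a$ is false with probability $\prod(1-p)$, where the product ranges over the clauses $(a:p)\leftarrow B$ with $B$ true.

### 2.2 Cubes and Divergence

A *cube* is a consistent conjunction of literals, identified with the set of interpretations satisfying it. There are $3^n$ cubes. A conjunction *mentions* $a$ if it contains $a$ or $\neg a$. A *partition* is a family of cubes such that each interpretation lies in exactly one of them.

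Logarithms are in base 2. I write $U$ for the uniform distribution, $H$ for entropy, $H_2$ for the binary entropy function and $z^+$ for $\max(z,0)$. The *loss* and the *divergence* of a program $Q$ on a distribution $\pi$ are

$$L(\pi,Q)=-\sum_I\pi(I)\log\pi_Q(I),\qquad \mathrm{KL}(\pi\|\pi_Q)=L(\pi,Q)-H(\pi).$$

The program made of the $n$ facts $(a:1/2)$ has loss $n$ on every distribution.

## 3 Properties of Exclusive Programs

**Definition 1.** *A program $Q$ is* exclusive *if no two clauses sharing a head atom both have a true body in an interpretation $I$ with $\pi_Q(I)>0$.*

ALLPAD imposes exclusion on the examples instead, that is, on the interpretations with positive target probability. The lower bounds below use exclusion only where both probabilities are positive, so they hold under either convention.

*Example 1.* Consider independent random facts $b_1,\dots,b_d$ and the clauses $(a:p_i)\leftarrow b_i$. The usual exclusive rewriting has one clause for each of the $2^d-1$ nonempty sets of true causes.

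Exclusive programs can be built as follows. Order the atoms. For each atom $a$, take a partition whose cubes mention only earlier atoms, and write one clause $(a:p_B)\leftarrow B$ for each of its cubes $B$. The program is acyclic and exclusive, and the $p_B$ are the conditional probabilities of $a$ given the earlier atoms. Both upper bounds use this construction.

The next lemma is a partial converse. It is a one-sided version of the product formula of [13] that needs no stratification.

**Lemma 1.** *Let $Q$ be exclusive, with $\pi_Q(I)>0$ for every $I$. For each atom $a$ there are a partition $\mathcal P_a$ into at most $|Q|$ cubes, none mentioning $a$, and probabilities $p_{a,B}$ for $B\in\mathcal P_a$, such that*

$$\pi_Q(I)\le\prod_a g_a(I)\qquad\text{for all }I.$$

*Here $g_a(I)$ is $p_{a,B}$ if $a\in I$ and $1-p_{a,B}$ otherwise, where $B$ is the cube of $\mathcal P_a$ containing $I$.*

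*Proof.* Say that a clause *serves* $a$ if it has $a$ in its head and its body is a cube not mentioning $a$.

Given $I$, apply (S2) to $I\cup\{a\}$. This gives a clause serving $a$ whose body is true in $I\cup\{a\}$, and hence in $I$. By exclusion there is only one. So the bodies of the clauses serving $a$ form a partition $\mathcal P_a$. Let $p_{a,B}$ be the annotation of $a$ in the corresponding clause.

No clause $C$ serves two atoms $a$ and $b$. Otherwise, take an interpretation in which $a$, $b$ and the body of $C$ are true. By (S2) and exclusion, a selection yielding it would have to pick both $a$ and $b$ in $C$.

Now fix $I$, and let $C_a$ be the clause serving $a$ whose body is true in $I$. If $a\in I$, every selection yielding $I$ picks $a$ in $C_a$, by (S2) and exclusion. If $a\notin I$, none does, by (S1). These $n$ requirements concern distinct clauses and have probabilities $g_a(I)$. ∎

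## 4 Approximating LPADs

I consider the following form of the learning problem of [13], with no limit on running time.

**Given:** a distribution $\pi$ on the interpretations of $n$ atoms, and a budget $M$.

**Find:** an exclusive program $Q$ over the same atoms, with $|Q|\le M$, that minimizes $\mathrm{KL}(\pi\|\pi_Q)$.

The first theorem analyzes memorization. The second shows that, in the worst case, small targets allow nothing better.

**Theorem 1.** *Let $0<\alpha<1$ and $2^{\alpha n}\ge n^2$. For every distribution $\pi$ on $n$ atoms there is an acyclic exclusive program $Q$ over these atoms with $|Q|\le2^{\alpha n}$ and*

$$\mathrm{KL}(\pi\|\pi_Q)\le(1-\alpha)n+2\log n+2 .$$

*Proof.* Let $K=\lfloor 2^{\alpha n}/n^2\rfloor$, let $S$ consist of the $K$ most probable interpretations, and put $R=\frac12\pi(\cdot\mid S)+\frac12U$. On $S$ we have $R(I)\ge\pi(I)/2$. Outside $S$ we have $\pi(I)\le1/K$ and $R(I)\ge2^{-n-1}$. Hence $\mathrm{KL}(\pi\|R)\le n-\log K+1$, which is within the stated bound.

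To represent $R$, read interpretations as binary words. Call a word *live* if it is a prefix of a member of $S$. For the $i$-th atom, use the partition formed by the live words of length $i-1$ and the minimal non-live words of length at most $i-1$. It has at most $iK$ cubes.

The conditional probability under $R$ of the $i$-th atom, given the earlier ones, is constant on each cube. Indeed, a cube of the first kind fixes all earlier atoms, and on a cube of the second kind the probability is $1/2$. The construction of Section 3 therefore represents $R$ with at most $n^2K$ clauses. ∎

**Theorem 2.** *Fix $\alpha,\varepsilon>0$ with $\alpha+\varepsilon<1$. For all large $n$ there is a noisy-OR program $P$ on $n$ atoms, with $n^{O(1)}$ clauses, bodies of $O(\log n)$ literals and $H(\pi_P)\le(\alpha+\varepsilon)n$, that has the following property. Every exclusive program $Q$ over the same atoms with $|Q|\le2^{\alpha n}$ satisfies*

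$$L(\pi_P,Q)\ge n-\frac1n\qquad\text{and}\qquad \mathrm{KL}(\pi_P\|\pi_Q)\ge(1-\alpha-\varepsilon)n .$$

*The implied constants depend on $\alpha$ and $\varepsilon$.*

The cost function of ALLPAD measures how far the ratios $\log\pi_Q(I)/\log\pi(I)$ are from 1, with $\pi_Q(I)$ computed by the product formula. For the true probabilities, Theorem 2 gives the following.

**Corollary 1.** *For $P$ and $Q$ as in Theorem 2, some $I$ with $\pi_P(I)>0$ has*

$$\frac{\log\pi_Q(I)}{\log\pi_P(I)}\ge\frac{1-n^{-2}}{\alpha+\varepsilon}.$$

*Proof.* Otherwise, averaging over $\pi_P$ gives $L(\pi_P,Q)<n-1/n$. ∎

Taking $\alpha+\varepsilon$ small, the largest relative error can be forced above any given constant while the budget remains exponential.

## 5 The Lower Bound

The target has fair coins as inputs, and its outputs are defined by random overlapping clauses. A body can certify that an output is likely to be true, by containing one of its causes. I show that no probable body makes an output noticeably more likely to be *false*. Deviations cancel over a partition, so this one-sided bound becomes two-sided. It then follows that no atom, input or output, can be predicted from the others by a small partition.

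### 5.1 The Target

Choose constants $\nu,\delta,\gamma\in(0,1/2)$ with

$$H_2(\nu)\le\varepsilon/3,\qquad(1-\delta)(\alpha+\varepsilon/2)>\alpha,\qquad H_2(\gamma)\le\delta/2 .$$

Throughout this section $n$ is sufficiently large. Put

$$N=\lceil(\alpha+\varepsilon/2)n\rceil,\qquad m=n-N,\qquad w=\Big\lceil\frac{10\log n}{\gamma}\Big\rceil,\qquad\eta=n^{-4}.$$

The atoms are the inputs $x_1,\dots,x_N$ and the outputs $h_1,\dots,h_m$. A *term* is a cube mentioning exactly $w$ atoms, all of them inputs. With $W=\binom Nw$, there are $2^wW$ terms, and each $x\in\{0,1\}^N$ satisfies exactly $W$ of them.

Define $s\in(0,1)$ and $\rho$ by

$$(1-\nu)s^W=\tfrac12,\qquad s=1-\rho(1-\nu).$$

Then $s^W>1/2$, so $\rho(1-\nu)W\le\ln2$ and $0<\rho<2/W<1$.

For each $j$, form a set $T_j$ by including every term with probability $\rho$, all choices being independent. The program $P$ is

$$
\begin{aligned}
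&(x_i:1/2). &&(1\le i\le N)\\
&(h_j:\nu). &&(1\le j\le m)\\
&(h_j:1-\nu)\leftarrow B. &&(1\le j\le m,\ B\in T_j)
\end{aligned}
$$

Let $Y_j(x)$ count the terms of $T_j$ that are true in $x$. Given $x$, the outputs are independent, and $h_j$ is false with probability

$$f_j(x)=(1-\nu)\,\nu^{Y_j(x)} .$$

Since $0<f_j(x)<1$, every interpretation has positive probability. Since $f_j(x)$ either equals $1-\nu$ or is at most $\nu$,

$$H(\pi_P)\le N+nH_2(\nu)\le(\alpha+\varepsilon)n-1. \tag{1}$$

Over the choice of $T_j$, we have $\mathbb E f_j(x)=(1-\nu)s^W=1/2$ for every $x$.

### 5.2 A One-Sided Estimate

**Lemma 2.** *Let $\mu$ be a fixed distribution on $\{0,1\}^N$ with $\mu(x)\le2^{-\delta N}$ for all $x$, and let $X=\sum_x\mu(x)f_j(x)$. Over the choice of $T_j$,*

$$\Pr[X>1/2+\eta]\le e^{-2n}.$$

*Proof.* Let $r=4n^5$, and draw $y_1,\dots,y_r$ from $\mu$, independently of each other and of $T_j$. Then $\mathbb EX^r=\mathbb E\prod_i f_j(y_i)$.

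First fix the points $y_i$. Let $A_i$ be the set of terms true in $y_i$ and in no earlier point. Call $i$ *far* if $y_i$ has Hamming distance at least $\gamma N$ from every earlier point. The number of terms true in two points at distance $d\ge\gamma N$ is

$$\binom{N-d}{w}\le(1-\gamma)^wW\le n^{-10}W .$$

So a far index has $|A_i|\ge(1-\xi)W$, where $\xi=rn^{-10}=4n^{-5}$.

We have $f_j(y_i)\le(1-\nu)\nu^{|T_j\cap A_i|}$. The right-hand sides are independent because the $A_i$ are disjoint. The $i$-th has expectation $(1-\nu)s^{|A_i|}$. This is always at most 1, and for a far index it is at most

$$\tfrac12s^{-\xi W}\le\tfrac12\,2^{\xi}\le\tfrac12(1+\xi).$$

Now average over the points. A ball of radius $\gamma N$ has at most $2^{H_2(\gamma)N}$ elements. Hence, whatever the earlier points are, $i$ fails to be far with probability at most $r2^{-\delta N/2}$. Averaging over $y_r,\dots,y_1$ in turn gives

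$$\mathbb EX^r\le\Big(\frac{1+\xi}2+r2^{-\delta N/2}\Big)^r\le\Big(\frac{1+\eta}2\Big)^r .$$

By Markov's inequality,

$$\Pr[X>1/2+\eta]\le\Big(\frac{1+\eta}{1+2\eta}\Big)^r\le e^{-\eta r/2}=e^{-2n}.\qquad∎$$

### 5.3 Small Partitions See a Uniform Distribution

**Lemma 3.** *The sets $T_j$ can be chosen so that $\sum_j|T_j|\le8n2^w$ and every partition $\mathcal P$ into at most $K=2^{\alpha n+1}$ cubes satisfies*

$$\sum_{B\in\mathcal P}|\pi_P(B)-U(B)|\le n^{-2}.$$

*Proof.* For $0\le j\le m$, let $\pi_j$ draw the inputs and $h_1,\dots,h_j$ as $P$ does, and the remaining outputs as independent fair coins. Thus $\pi_0=U$ and $\pi_m=\pi_P$.

Let $B$ be a cube not mentioning $h_j$. Then $\pi_j(B)=\pi_{j-1}(B)$. Let $\mu_B$ be the distribution of the inputs under $\pi_{j-1}$ conditioned on $B$. Since $h_j$ is independent of the other outputs given the inputs,

$$
\begin{aligned}
\Delta_j(B)&:=\pi_j(B\wedge\neg h_j)-\pi_{j-1}(B\wedge\neg h_j)\\
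&=\pi_{j-1}(B)\Big(\sum_x\mu_B(x)f_j(x)-\frac12\Big).
\end{aligned}
$$

The corresponding difference for $B\wedge h_j$ is $-\Delta_j(B)$. Also put $X_j=2^{-N}\sum_xf_j(x)$.

*Choosing the terms.* Consider three conditions.

- (a) $\Delta_j(B)\le\eta\,\pi_{j-1}(B)+2^{-(1-\delta)N}$ for all $j$ and all cubes $B$ not mentioning $h_j$.
- (b) $\sum_j(1/2-X_j)^+\le8n\eta$.
- (c) $\sum_j|T_j|\le8n2^w$.

For (a), fix $j$ and $B$, and condition on $T_1,\dots,T_{j-1}$. These determine $\pi_{j-1}(B)$ and $\mu_B$. If $\pi_{j-1}(B)\le2^{-(1-\delta)N}$, the inequality is immediate. Otherwise $\mu_B(x)\le2^{-N}/\pi_{j-1}(B)\le2^{-\delta N}$, and Lemma 2 applies. So (a) fails with probability at most $n3^ne^{-2n}=o(1)$.

For (b), recall that $\mathbb EX_j=1/2$. Lemma 2 for the uniform distribution gives

$$\mathbb E(1/2-X_j)^+=\mathbb E(X_j-1/2)^+\le\eta+e^{-2n}\le2\eta .$$

For (c), we have $\mathbb E|T_j|=\rho\,2^wW\le2^{w+1}$. By Markov's inequality, (b) and (c) each fail with probability at most $1/4$. Fix sets $T_j$ satisfying all three conditions.

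*Cancellation.* Let $\mathcal P'$ be a partition into at most $K$ cubes, none mentioning $h_j$. Then $\sum_{B\in\mathcal P'}\Delta_j(B)=X_j-1/2$. Using $|z|=2z^+-z$ and (a),

$$\sum_{B\in\mathcal P'}|\Delta_j(B)|\le\tau_j:=2\eta+2K2^{-(1-\delta)N}+(1/2-X_j)^+. \tag{2}$$

*From $\pi_0$ to $\pi_m$.* Let $\mathcal P$ be any partition into at most $K$ cubes. Delete the cubes containing $h_j$ and erase $\neg h_j$ from the others. The result is a partition to which (2) applies. The same holds with $h_j$ and $\neg h_j$ exchanged. Cubes not mentioning $h_j$ have the same probability under $\pi_j$ and $\pi_{j-1}$. Therefore

$$\sum_{B\in\mathcal P}|\pi_j(B)-\pi_{j-1}(B)|\le2\tau_j .$$

Summing over $j$ and using (b),

$$\sum_{B\in\mathcal P}|\pi_P(B)-U(B)|\le20n\eta+4nK2^{-(1-\delta)N}.$$

The first term is $20n^{-3}$, and the second is exponentially small by the choice of $\delta$. ∎

*Proof (of Theorem 2).* Take $P$ from Lemma 3 and write $\pi=\pi_P$. It has $n^{O(1)}$ clauses because $w=O(\log n)$.

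If $Q$ gives probability zero to some interpretation, its loss is infinite. Otherwise Lemma 1 applies. By Gibbs' inequality and the bound $H_2(p)\ge2\min(p,1-p)$, every atom $a$ satisfies

$$
\begin{aligned}
-\sum_I\pi(I)\log g_a(I)&\ge\sum_{B\in\mathcal P_a}\pi(B)\,H_2(\pi(a\mid B))\\
&\ge1-\sum_{B\in\mathcal P_a}|\pi(B\wedge a)-\pi(B\wedge\neg a)| .
\end{aligned}
$$

The cubes $B\wedge a$ and $B\wedge\neg a$ form a partition into at most $2^{\alpha n+1}$ cubes, and $U(B\wedge a)=U(B\wedge\neg a)$. By Lemma 3 the last sum is at most $n^{-2}$. Summing over the atoms gives $L(\pi,Q)\ge n-1/n$. The remaining claims follow from (1). ∎

The argument depends on $Q$ only through the conclusion of Lemma 1. That conclusion also holds in the attribute format of the experiments in [13]. In that format each example contains exactly one of two atoms $a,\bar a$, and clauses have the form $(a:p)\vee(\bar a:1-p)\leftarrow B$ with $B$ about other attributes. If exclusion holds and every example has positive probability, the bodies for each attribute again form a partition. So the same lower bound applies.

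## 6 Language Biases with Short Bodies

The target of Theorem 2 has bodies of logarithmic length. I now consider noisy-OR targets with at most one or two body literals. The bodies of the approximating program remain unrestricted.

### 6.1 One Literal

**Theorem 3.** *Let $P$ be a noisy-OR program on $n$ atoms whose bodies have at most one literal. For every integer $t\ge1$ there is an acyclic exclusive program $Q$ over the same atoms with $|Q|\le n^{t+1}$ and*

$$\mathrm{KL}(\pi_P\|\pi_Q)\le n\log\frac{t+2}{t+1}\le\frac{2n}{t}.$$

*Proof.* Fix an order witnessing acyclicity and an atom $a$. Let $f(y)$ be the probability of $a$ given the values $y$ of the earlier atoms.

Draw $t$ independent selections of the clauses for $a$. For each selection, form the disjunction of the retained bodies. The number $Z(y)$ of these disjunctions that are true in $y$ is binomial with parameters $t$ and $f(y)$. Put $g(y)=(Z(y)+1)/(t+2)$.

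Fix $y$ and omit it from the notation. For $f>0$,

$$\mathbb E\frac1{Z+1}=\frac{1-(1-f)^{t+1}}{(t+1)f}\le\frac1{(t+1)f}.$$

The analogous bound holds for $t-Z$ when $f<1$. By Jensen's inequality,

$$\mathbb E\Big[f\log\frac fg+(1-f)\log\frac{1-f}{1-g}\Big]\le\log\mathbb E\Big[\frac{f^2}g+\frac{(1-f)^2}{1-g}\Big]\le\log\frac{t+2}{t+1}.$$

Hence some fixed choice of the $t$ selections meets this bound on average over $y$ drawn from $\pi_P$.

Each disjunction is either constant or has the form $l_1\vee\dots\vee l_k$ with $k<n$ literals on distinct atoms. In the second case it is constant on each of the $k+1$ cubes that specify the first true literal, or that none is true. So $g$ is constant on the cubes of a common refinement, which has at most $n^t$ cubes. Apply the construction of Section 3 to all atoms, and add the errors by the chain rule for divergence. ∎

### 6.2 Two Literals

The proof of Theorem 2 uses the fact that finite loss requires positive probability for every interpretation. The next bound does not rely on this, and it also applies to total variation distance.

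**Theorem 4.** *There is a constant $c>0$ such that the following holds for $n=3q^2$ and every sufficiently large prime $q$. There is an explicit noisy-OR program $P$ on $n$ atoms, with $O(n^{3/2})$ clauses and bodies of at most two literals, such that every exclusive program $Q$ over the same atoms with $|Q|\le2^{c\sqrt n}$ satisfies*

$$\Pr_{I\sim\pi_P}\big[\pi_Q(I)\le2^{-n/600}\,\pi_P(I)\big]\ge\frac1{25}.$$

*In particular, $\mathrm{KL}(\pi_P\|\pi_Q)\ge n/15000-1$, and the total variation distance is at least $1/26$.*

Let $z$ range over the $q^2$ points of the plane $\mathbb F_q^2$, and $\ell$ over its $q^2$ non-vertical lines. Each line has $q$ points, and two lines share at most one. With $\theta=10^{-4}$, the program $P$ is

$$
\begin{aligned}
&(u_z:\theta).\\
&(v_z:1)\leftarrow\neg u_z.\\
&(v_z:1/(\theta q))\leftarrow u_z.\\
&(h_\ell:1)\leftarrow u_z,v_z.\qquad(z\in\ell)
\end{aligned}
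$$

Write $\pi=\pi_P$. The pairs $(u_z,v_z)$ are independent. They take the values $(0,1)$, $(1,0)$ and $(1,1)$ with probabilities $1-\theta$, $\theta-1/q$ and $1/q$. In the last case $z$ is *marked*. The atom $h_\ell$ is true exactly when $\ell$ contains a marked point.

Fix an exclusive $Q$ with $|Q|\le2^{\theta q/200}$; this determines $c$. Put $t=\lfloor q/100\rfloor$. Call a body *long* if it mentions $u_z$ or $v_z$ for at least $t$ points $z$, or if it contains at least $t$ literals $\neg h_\ell$.

In the first case the body has probability at most $(1-\theta/2)^t$ under $\pi$. In the second it forces at least $t(q-t)\ge tq/2$ points to be unmarked, so it has probability at most $e^{-t/2}$. Consequently

$$\pi(\text{some long body of }Q\text{ is true})\le2^{\theta q/200}e^{-\theta t/2}=o(1). \tag{3}$$

Let $F_\ell$ be the set of clauses of $Q$ that annotate $h_\ell$ with more than $1/2$ and do not have the literal $h_\ell$ in their body. Say that $Q$ *predicts* $\ell$ in $I$ if

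$$h_\ell\in I\iff\text{some clause of }F_\ell\text{ has a body true in }I.$$

Call $I$ *regular for* $\ell$ if $\pi_Q(I)>0$, no long body of $Q$ is true in $I$, and $Q$ predicts $\ell$ in $I$.

**Lemma 4.** *For every line $\ell$, the interpretations that are not regular for $\ell$ have probability at least $1/16$ under $\pi$.*

*Proof.* Let $\beta$ be this probability. Draw $I_0$ from $\pi$ conditioned on $\ell$ having no marked point. Independently, draw a uniform ordered pair of distinct points $z,z'\in\ell$. Obtain $I_z$, $I_{z'}$ and $I_{zz'}$ from $I_0$ by marking the indicated points and recomputing the atoms of the lines. Marking only adds atoms.

These four interpretations are distributed as $\pi$ conditioned on $\ell$ having exactly $0$, $1$, $1$ and $2$ marked points. The probabilities of these conditions tend to $1/e$, $1/e$, $1/e$ and $1/(2e)$. For large $q$, therefore, all four interpretations are regular except with probability at most $(3+3+3+6)\beta=15\beta$.

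Suppose that $I_0$ and $I_z$ are regular. Let $C_z$ be the clause of $F_\ell$ whose body $B$ is true in $I_z$. It is determined by $I_0$ and $z$. The body $B$ is not long, and it is false in $I_0$. It has two further properties.

*First, $B$ is false in $I_{z'}$.* It must contain an atom of $I_z\setminus I_0$. By the definition of $F_\ell$, this atom is $u_z$, $v_z$, or $h_{\ell'}$ for a line $\ell'\ne\ell$ through $z$. Such a line does not contain $z'$, so marking $z'$ does not add the atom.

*Second, $B$ is true in $I_{zz'}$ for all but at most $2t$ choices of $z'$.* Marking $z'$ in $I_z$ can falsify $B$ only if $B$ mentions $u_{z'}$ or $v_{z'}$, or contains $\neg h_{\ell'}$ for a line $\ell'$ through $z'$. Each such $\ell'$ differs from $\ell$, because $B$ is true in $I_z$. It therefore meets $\ell$ in at most one point.

The same holds with $z$ and $z'$ exchanged. So, except with probability at most $15\beta+4t/(q-1)$, the clauses $C_z$ and $C_{z'}$ are distinct, both their bodies are true in $I_{zz'}$, and $\pi_Q(I_{zz'})>0$. Exclusion forbids this outcome. Hence

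$$1\le15\beta+\frac{4t}{q-1}\le15\beta+\frac1{16},$$

and $\beta\ge1/16$. ∎

**Lemma 5.** *If $Q$ fails to predict $k$ lines in $I$, then $\pi_Q(I)\le2^{-k/2}$.*

*Proof.* Assume $\pi_Q(I)>0$. A failure at $\ell$ is of one of two kinds.

- *$h_\ell\in I$.* By (S2) and exclusion, exactly one clause has $h_\ell$ in its head and a true body. Its body does not contain $h_\ell$, and every selection yielding $I$ picks $h_\ell$ in it. This clause is not in $F_\ell$, so that choice has probability at most $1/2$.
- *$h_\ell\notin I$.* Some clause of $F_\ell$ has a true body. By (S1), every selection yielding $I$ avoids $h_\ell$ in it, which has probability less than $1/2$.

A clause accounts for at most one failure of the first kind, since a selection picks at most one of its head atoms. It accounts for at most one of the second kind, since at most one of its annotations exceeds $1/2$. So at least $k/2$ independent choices are each confined to an event of probability at most $1/2$. ∎

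*Proof (of Theorem 4).* Let $A_0$ be the set of interpretations with $\pi_Q(I)\le2^{-q^2/100}$. By Lemma 5, outside $A_0$ the program fails to predict less than a fraction $1/50$ of the lines. Averaging Lemma 4 over the lines and using (3),

$$\frac1{16}\le\pi(A_0)+\frac1{50}+o(1).$$

Under $\pi$, the quantity $-\log\pi(I)$ is a sum of $q^2$ independent, identically distributed terms. Their variance is bounded, and their mean tends to $H_2(\theta)<1/400$. By Chebyshev's inequality, $\pi(I)\ge2^{-q^2/200}$ with probability $1-o(1)$.

Let $A$ be the event in the theorem. Since $q^2/200=n/600$, we obtain

$$\pi(A)\ge\frac1{16}-\frac1{50}-o(1)\ge\frac1{25}.$$

By definition of $A$, we also have $\pi_Q(A)\le2^{-n/600}$. This gives the bound on total variation. Finally, the log-sum inequality gives

$$\mathrm{KL}(\pi\|\pi_Q)\ge\pi(A)\log\frac1{\pi_Q(A)}-1\ge\frac n{15000}-1.\qquad∎$$

## 7 Related Works

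Exclusive LPADs and their product formula come from Riguzzi [12, 13]. Later learners, such as those of Blockeel and Meert [3] and of Bellodi and Riguzzi [2], allow overlapping bodies and treat the choices made by clauses as hidden variables. Theorems 2 and 4 show that this generality can be worth a linear number of bits per example. I know of no earlier lower bound on approximating small LPADs by arbitrary exclusive ones.

The restriction to the atoms of the target is necessary. By a standard construction, the clauses $(a:p_i)\leftarrow B_i$ of a noisy-OR program can be replaced by $(c_i:p_i)\leftarrow B_i$ and $a\leftarrow\neg c_1,\dots,\neg c_{i-1},c_i$, where the $c_i$ are new atoms. The result is exclusive and has twice as many clauses. The new atoms do not occur in the examples, however, so their annotations cannot be computed as in ALLPAD.

Bayesian networks with tree-structured conditional distributions [4] give exclusive programs, so Theorem 2 applies to them under every variable ordering. Its proof also bounds the negative pseudo-log-likelihood of dependency networks with decision trees [6], in which each variable may be predicted from all the others.

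In knowledge compilation, de Colnet and Mengel [5] prove exponential lower bounds for approximation by d-DNNF circuits. Leland and Choi [7] give a small decomposable probabilistic circuit on $n$ variables whose deterministic decomposable approximations, within total variation distance about $1/16$, have size $2^{\Omega(\sqrt n)}$. These arguments rest on decomposability, which is not required of exclusive programs.

Miltersen, Radhakrishnan and Wegener [8] study the exact conversion between CNF and DNF, and O'Donnell and Wimmer [10] prove lower bounds of the form $2^{\Omega(n/\log n)}$ for approximation by such formulas. These results concern a single Boolean function. They account for at most one bit of loss at one atom, and they do not exclude a program that orders the atoms differently. Theorem 2 obtains almost one bit of loss at every atom, for every dependency structure, with the optimal coefficient.

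Several tools are borrowed. Random DNF formulas as extremal examples go back to Talagrand [14]. The passage from $\pi_0$ to $\pi_m$ is the hybrid argument of pseudorandomness [17, 9], and the use of sets with small intersections follows [9]. The pairs $(u_z,v_z)$ imitate hard distributions for set disjointness [11]. Theorem 3 combines Maurey's sampling argument, as used in [1], with the classical analysis of Laplace's add-one estimator.

## 8 Conclusion and Future Works

With $2^{\alpha n}$ exclusive clauses and no new atoms, the worst-case divergence per atom tends to $1-\alpha$, and acyclic targets of polynomial size come arbitrarily close to this value. No change to the search or the optimizer of ALLPAD can remove this error while its output remains exclusive and within the budget. For noisy-OR targets and a small fixed error per atom, the number of clauses needed passes from polynomial to $2^{\Omega(\sqrt n)}$ between one and two body literals.

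Three questions remain open: the correct exponent for each fixed body length, an explicit target for Theorem 2, and the least number of new atoms that makes exclusive approximations of polynomial size possible.
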